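# Oblivious Sorting of $w^2$ Keys by $w$ Threads with $O(w)$ Registers: Five Sorting Rounds Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sitchinava and Weichert sort a $w\times w$ matrix in GPU shared memory without bank conflicts in $2\log w+1$ rounds. In each round, $w$ threads load keys from fixed addresses, sort them in registers and store them at fixed addresses. We determine how far this number of rounds can be reduced. If a thread may hold $O(w)$ keys and several threads may read the same key, five rounds suffice, still without bank conflicts. For large $w$, four rounds do not suffice, even if conflicts are ignored and a thread may hold $w^{1+\varepsilon}$ keys, for an absolute constant $\varepsilon>0$. Our construction also gives monotone threshold circuits for majority of depth five and fan-in $O(\sqrt n)$, and sorting networks of depth seven built from sorters with $O(\sqrt n\log\log n)$ inputs.

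## 1 Introduction

A GPU thread computes fastest on keys held in its own registers. Sorting a larger block requires the threads to exchange keys through shared memory, and each exchange is followed by another pass of sorting in registers. We study how many such passes are needed.

### 1.1 Brief introduction to sorting in registers

A warp has $w$ threads, and shared memory has $w$ banks. A *bank conflict* occurs when two threads access the same bank in the same step. Following Sitchinava and Weichert [14], we view $n=w^2$ keys as a square matrix with one row per bank.

In a *round*, each thread does the following:

- It loads at most $k$ keys from shared memory.
- It sorts them, as one group or as several separate groups.
- It stores the keys found at selected positions of the sorted groups.

The algorithm is *oblivious*: all addresses, groups and positions are fixed in advance. The ShearSort implementation of [14] has this form, with $k=w$ and $2\log w+1$ rounds. (We count its row sorts and column sorts separately.)

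### 1.2 Effects of rereading keys on the number of rounds

In a sorting network, a key enters only one sorter per round. Shared memory imposes no such rule, and this can save rounds. Suppose every key is within distance $O(w)$ of its final position. The usual network finishes by sorting blocks and then shifted blocks. A thread can instead load its block together with a margin on each side, sort once, and keep the middle.

Lower bounds for sorting networks therefore do not settle our question. We must allow a key to be copied, discarded, or read many more times than the others.

### 1.3 Past work on sorting in few rounds

Knuth [6, Exercise 5.3.4-54] raised the problem of sorting $w^2$ keys with few levels of $w$-input sorters. Parker and Parberry [11] achieved depth 9. Dobrokhotova-Maikova, Kozachinskiy and Podolskii [5] achieved depth 8 with $O(w)$-input sorters. Marberg and Gafni [9] gave an upper bound of 16 phases and a lower bound of 5 in a different model, where each phase acts within rows or within columns. On GPUs, Afshani and Sitchinava [1] replaced ShearSort by a constant number of row sorts, which gives the optimal running time $O(w\log w)$.

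With rereading, known ideas give six rounds. The first three sorting steps of subblock columnsort [2] leave an unsorted window of $O(w^{3/2})$ keys. Leighton's columnsort [8], applied to overlapping windows and shortened as in Section 1.2, finishes in three more.

As for lower bounds, networks of depth four need sorters with $\Omega(n^{2/3})$ inputs [4], but the proof requires that keys are never copied. A bound that allows copying is due to Kulikov and Podolskii [7] (see also [5]). Up to logarithmic factors, a monotone threshold circuit of depth $d$ for majority needs fan-in $n^{14/(7d+6)}$. For $k=O(w)$ this excludes three rounds, but not four.

### 1.4 Our Contributions

We show that, for $k=O(w)$ with a sufficiently large constant and for large $w$, the optimal number of rounds is exactly five.

Our algorithm, *ZoneSort*, uses five rounds and has no bank conflicts (Theorem 1). It relies on a table of permutations that is chosen once and then works for all inputs. A random table works with high probability. An explicit table works with $k=O(w\log w)$.

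Our lower bound shows that four levels of sorters cannot sort $n$ keys if each sorter has at most $n^{1/2+\varepsilon}$ inputs and there are at most $n^{1+\varepsilon}$ reads in total (Theorem 3). It places no further limit on how often an individual key is read.

ZoneSort also has consequences in two classical models. It computes majority in depth five with threshold gates of fan-in $O(\sqrt n)$. Fan-in $O(n^{2/3})$ is known at depth three [7], and $O(n^{3/5})$ at depth four [5]. A variant without rereading is a sorting network of depth seven with sorters of size $O(\sqrt n\log\log n)$ (Theorem 2). The smallest earlier depth we know for sorters of size $n^{1/2+o(1)}$ is eight.

These results are asymptotic. Our constants are large, and we claim no speedup at $w=32$.

## 2 Algorithmic Framework

We describe an algorithm by a *sorter circuit*. Its inputs are the wires of level 0. A sorter of level $i$ has a list of *reads*, each naming a wire of lower level, with repetitions allowed. A sorter with $r$ reads has $r$ output wires, which carry the keys read in sorted order.

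The *arity* of the circuit is the largest number of reads of a sorter, and its *size* is the total number of reads. The circuit *sorts* if, for every $m$, a designated wire always carries the $m$th smallest input. An algorithm with $d$ rounds is a circuit of depth $d$, arity at most $k$ and size at most $dwk$. A sorting network is a circuit in which no wire is used twice.

Sorter circuits commute with nondecreasing maps of the keys, so it suffices to verify correctness on distinct keys.

We also use *restrictions*. Fix some inputs to $-\infty$ or $+\infty$. By induction on the level, each wire is then always $-\infty$, always $+\infty$, or always finite. Delete the infinite wires, their reads, and any empty sorters. The remaining circuit sorts the free inputs. In particular, padding with infinite keys can always be removed.

### 2.1 Scheduling reads without bank conflicts

Because addresses are fixed, it is enough to balance the total load on the banks. The following argument is the one Nakano [10] used for offline permutation.

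**Lemma 1.** *Suppose each thread accesses at most $k$ fixed addresses, and at most $k$ of all these accesses go to any one bank. Then they can be performed in $k$ steps without bank conflicts.*

*Proof.* The accesses are the edges of a bipartite multigraph between threads and banks, of maximum degree at most $k$. By König's edge-coloring theorem, they split into $k$ matchings. Perform one matching per step. ∎

In step $s$ every thread can load into register $s$, using $+\infty$ if it is idle. Thus the register indices of these loads are the same across the warp, as [14] requires.

## 3 ZoneSort: Sorting in five rounds

Assume for now that $w=256^r$ with $r\ge1$, and put $\sigma=\sqrt w=16^r$. For a threshold $m\in\{0,\dots,w^2\}$, call the $m$ smallest keys *low* and the others *high*. A set of cells is *mixed* if it contains keys of both kinds. Rows are numbered from the top.

The first three rounds confine the boundary between low and high keys to a known region of area $O(w^{3/2})$. This region is thin in the middle of the matrix and tall near its sides. The fourth round samples it with tiles whose shapes follow this profile, leaving only $O(w)$ candidates for each output row. The fifth round sorts the candidates.

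### 3.1 Balancing the columns

Fix permutations $\pi_1,\dots,\pi_w$ of $\{1,\dots,w\}$.

*Round 1.* Thread $i$ sorts row $i$ and puts its $t$th smallest key in column $\pi_i(t)$.

*Round 2.* Thread $j$ sorts column $j$.

*Round 3.* Thread $y$ sorts row $y$.

Permuting rows before sorting columns is an idea from Revsort [12] and from Chvátal's account of the AKS network [3]. We need the following bound on its effect. Given $x_1,\dots,x_w\in\{0,\dots,w\}$, put $m=\sum_i x_i$, and let $h_j$ count the indices $i$ with $j\in\{\pi_i(1),\dots,\pi_i(x_i)\}$. The permutations are *$C$-balanced* if every choice of the $x_i$ satisfies
$$\sum_{j=1}^w (h_j-m/w)^2\le C^2w^2 .$$

**Lemma 2.** *Independent uniformly random permutations are $12$-balanced with probability at least $1-e^{-w}$. There are explicit $(\log_2 w)$-balanced permutations.*

*Proof.* See Appendix A. ∎

From now on the permutations are $C$-balanced for an integer $C\ge1$. Let $u_j=\min(j,w+1-j)$.

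**Lemma 3.** *After Round 3, the low keys of column $j$ occupy its first $h_j$ cells, where $h_1\ge\dots\ge h_w$ and*
$$|h_j-m/w|\le Cw/\sqrt{u_j}.$$

*Proof.* Apply the definition of balance with $x_i$ equal to the number of low keys in row $i$. It bounds the column counts after Round 2. Sorting the rows of a 0-1 matrix with sorted columns just rearranges its columns by their counts, so the same bound holds after Round 3.

Put $\delta=h_j-m/w$. If $\delta>0$, the first $j$ columns all deviate by at least $\delta$. If $\delta<0$, the last $w+1-j$ columns all deviate by at least $|\delta|$. In both cases $u_j\delta^2\le C^2w^2$. ∎

### 3.2 Sampling the boundary

As in subblock columnsort [2], a thread will take one cell from each of many rectangular tiles. Here the tile shape varies across the matrix, and a thread visits only the tiles near one range of thresholds.

*Tiles.* Divide each of the left and right halves of the matrix into strips $0,\dots,r$.

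- For $i<r$, strip $i$ consists of the columns with $w/16^{i+1}<u_j\le w/16^i$. Cut it into tiles of height $8^i$ and width $\sigma/8^i$. Put $H_i=C\sigma4^{i+1}$.
- Strip $r$ consists of the columns with $u_j\le\sigma$. Cut it into tiles of height $\sigma$ and width 1. Put $H_r=w$.

All strip widths are multiples of $\sigma$, so the tiles fit exactly. Each tile has $\sigma$ cells, which we label $1,\dots,\sigma$ in any order. By Lemma 3, $|h_j-m/w|\le H_i$ throughout strip $i$.

**Lemma 4.** *For every threshold, at most $\Delta=40C\sigma$ tiles are mixed.*

*Proof.* If a tile contains a low key, every tile strictly above it and to its left is entirely low. Hence a grid of $a\times b$ tiles has at most one mixed tile per diagonal, and at most $a+b$ in total.

For $i<r$, strip $i$ has at most $\sigma/2^i$ columns of tiles. Its mixed tiles lie within $2H_i/8^i+2=8C\sigma/2^i+2$ consecutive rows of tiles. Strip $r$ has at most one mixed tile in each of its $\sigma$ columns. Summing over both halves gives at most $4\sigma+32C\sigma+4r+2\sigma\le\Delta$. ∎

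*Zones.* For $g=1,\dots,\sigma$, zone $g$ consists, in each strip $i$, of the tiles that meet a row $y$ with
$$(g-1)\sigma-H_i<y\le g\sigma+H_i .$$
Different zones overlap. Let $t_g$ be the number of tiles in zone $g$, and let $F_g$ be the number of tiles above it. We say that zone $g$ *serves* the thresholds $(g-1)\sigma w\le m\le g\sigma w$. For such thresholds, all tiles above the zone are low and all tiles below it are high.

A strip $i<r$ contributes at most
$$\frac{\sigma}{2^i}\left(\frac{\sigma+2H_i}{8^i}+2\right)=O(Cw/4^i)$$
tiles to a zone, and a strip $r$ contributes $w$. Thus $t_g=O(Cw)$.

*Round 4.* Index the threads by pairs $(g,c)\in\{1,\dots,\sigma\}^2$. Thread $(g,c)$ reads cell $c$ of every tile of zone $g$ and sorts these keys into a list $L_{g,c}$.

Suppose zone $g$ serves $m$ and contains $\ell$ entirely low tiles. Let $z_c$ be the number of low keys in $L_{g,c}$. By Lemma 4, both $z_c$ and $m/\sigma-F_g$ lie between $\ell$ and $\ell+\Delta$. Therefore
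$$|z_c-(m/\sigma-F_g)|\le\Delta. \tag{1}$$

*Round 5.* Thread $y$ produces output row $y$. Put $g=\lceil y/\sigma\rceil$ and
$$a=\max\{0,\ (y-1)\sigma-F_g-\Delta\},\qquad b=\min\{t_g,\ y\sigma-F_g+\Delta\}.$$
The thread reads positions $a+1,\dots,b$ of each list $L_{g,c}$ and sorts these keys together. It discards the first $(y-1)w-\sigma(F_g+a)$ of them and outputs the next $w$.

**Theorem 1.** *With rereading allowed, $w$ threads can sort $w^2$ keys obliviously in five rounds without bank conflicts, with $k=O(w)$ and $O(w)$ memory steps per round. With explicit permutations, both bounds become $O(w\log w)$.*

*Proof.* Consider thread $y$ in Round 5. Every key lies above zone $g$, below it, or in exactly one of its lists.

Apply (1) with $m=(y-1)w$. The keys above the zone and the first $a$ keys of each list all have rank at most $(y-1)w$. There are exactly $\sigma(F_g+a)$ such keys. Now apply (1) with $m=yw$. The keys below the zone and those after position $b$ of a list all have rank greater than $yw$. The thread reads every other key exactly once, so it outputs ranks $(y-1)w+1,\dots,yw$.

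A thread reads $w$ keys in each of the first three rounds, $O(Cw)$ in Round 4, and at most $\sigma(\sigma+2\Delta)=O(Cw)$ in Round 5.

Let every thread store its results in its own bank, so that writes have no conflicts. It remains to bound the reads per bank.

- In Rounds 1–3, each bank is read $w$ times.
- Before Round 4, each bank holds one row. A cell of strip $i<r$ belongs to $O(C4^i)$ zones, and a cell of strip $r$ belongs to $\sigma$ zones. The bank is therefore read $\sum_{i<r}O(C4^i\cdot w/16^i)+2\sigma^2=O(Cw)$ times.
- Before Round 5, each bank holds one list. It is read by $\sigma$ threads, each taking at most $\sigma+2\Delta$ keys.

Lemmas 1 and 2 now give the claim. For general $w$, pad the side of the matrix to the next power of 256, and let each thread and bank do the work of at most 256 virtual ones. ∎

### 3.3 Variants

*Majority.* On 0-1 inputs, every output of a sorter is a threshold function of its reads. Keeping the middle output of ZoneSort gives the following.

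**Corollary 1.** *The majority of $n$ bits has a monotone circuit of depth five made of unweighted threshold gates of fan-in $O(\sqrt n)$.*

*Sorting without rereading.* Keep Rounds 1–3, with $C=12$. We replace the overlapping zones by disjoint boxes.

Set $s_0=w/2$ and $s_{i+1}=\max\{\sigma,s_i^2/w\}$, stopping when $s_p=\sigma$. These numbers are powers of two, and $p=O(\log\log w)$. In each half of the matrix, band $i<p$ consists of the columns with $s_{i+1}<u_j\le s_i$. Band $p$ consists of those with $u_j\le\sigma$.

Cut band $i$ into tiles of width $s_i/\sigma$ and height $w/s_i$, and label the $\sigma$ cells of each tile. Then cut the band into *boxes* of $\sigma$ consecutive rows of tiles. A box has at most $\sigma$ columns of tiles. Its number of tiles is thus a multiple of $\sigma$ and at most $w$.

In Round 4, for each box and each label $c$, sort the cells of the box with that label into a list. In Round 5, sorter $(c,a)\in\{1,\dots,\sigma\}^2$ takes the positions congruent to $a$ modulo $\sigma$ from list $c$ of every box. It receives a $1/w$ fraction of each box, hence $w$ keys. View the $w$ sorted results as the columns of a new matrix.

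**Theorem 2.** *There is a sorting network on $n$ keys of depth seven and arity $O(\sqrt n\log\log n)$.*

*Proof.* By padding, assume $n=w^2$ with $w=256^r$. Fix a threshold $m$. A box of band $i<p$ has height $\sigma w/s_i$, and in this band Lemma 3 gives
$$|h_j-m/w|\le Cw/\sqrt{s_{i+1}}\le C\sigma w/s_i .$$
So the band has $O(1)$ mixed boxes. Band $p$ is a single box in each half. In total, $O(\log\log w)$ boxes are mixed.

Consider a box with $z$ low keys. By the diagonal argument of Lemma 4, it has at most $2\sigma$ mixed tiles. Each of its lists therefore has $z/\sigma\pm2\sigma$ low keys, and each sorter of Round 5 receives $z/w\pm3$ low keys from it. If the box is not mixed, the number is exactly $z/w$.

Every column of the new matrix thus has $m/w\pm E$ low keys, for an integer $E=O(\log\log w)$ independent of $m$. Only a window of $2E$ consecutive rows can be unsorted. Round 6 sorts blocks of $4E$ rows in row-major order, and Round 7 sorts these blocks shifted by $2E$ rows. Neither round enlarges the window, and one of them has a block containing it. ∎

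## 4 Four rounds are not enough

We will find a key whose rank can be varied over a range much longer than $w$ without changing its route through the first three levels. This key reaches only a few sorters of the last level, and they have too few outputs to cover the range.

Preserving a route while changing other inputs is the idea behind the access argument of [4]. Restrictions and anti-concentration were applied to majority circuits in [7]. Our main task is to construct an input on which all copies of one key can be kept on their routes by holding back few other keys.

### 4.1 Spreading the keys

Put $w=\sqrt n$, and consider a sorting circuit of depth four, arity at most $\kappa w$ and size at most $\kappa n$, for an integer $1\le\kappa\le w$. Assume it is *layered*: every read names a wire of the preceding level, and the designated outputs have level 4. We remove this assumption at the end.

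We write $A\lesssim B$, or $B\gtrsim A$, if $A\le(\kappa\log w)^cB$ for an absolute constant $c$. Throughout, $w$ is sufficiently large.

*Coloring the first level.* At least $n/2$ inputs are read at most $2\kappa$ times. Color the sorters of level 1 at random with $4\kappa^2$ colors. For each such input, the sorters reading it receive distinct colors with probability at least $1/2$. Fix a coloring in which this holds for at least $n/4$ of these inputs, and restrict all other inputs to $+\infty$.

Now every input is read at most $2\kappa$ times, and sorters of the same color read disjoint sets of inputs. Further restrictions preserve both properties.

*Random keys.* Take independent standard Gaussian variables $U_v$ for the inputs $v$, and $J_S$ for the sorters $S$ of level 1. Give input $v$ the key
$$X_v=U_v+\sum_{S\text{ reads }v}J_S. \tag{2}$$
Changing $J_S$ translates all outputs of $S$ and affects no other sorter of its color.

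**Lemma 5.** *Consider any restriction of the colored circuit in which each sorter of level 1 or 2 reads at most $d$ distinct wires. Let $1/d\le\gamma\le1$. With probability $1-o(1)$, the keys (2) have the following properties:*

1. *They are distinct and lie in a fixed interval of length $\lesssim1$.*
2. *For every interval of length $\gamma$, each sorter of level 1 or 2 reads $\lesssim d\gamma$ distinct wires with keys in that interval.*

*Proof.* See Appendix B. ∎

We use this lemma twice. The first use makes the first two levels sparse.

**Lemma 6.** *The colored circuit has a restriction with $N\gtrsim w^{13/10}$ inputs and size $\lesssim N$ in which:*

1. *each sorter of level 1 or 2 reads $\lesssim w^{3/10}$ distinct wires;*
2. *the outputs of each sorter of level 1 are read $\lesssim w^{3/10}$ times in total.*

*Proof.* Fix keys satisfying Lemma 5 with $d=\kappa w$ and $\gamma=w^{-7/10}$. Partition their range into $\lesssim1/\gamma$ intervals of length $\gamma$. Assign every input and every read to the interval containing its key.

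The intervals with more than $8\kappa$ times as many reads as inputs contain at most $n/8$ inputs altogether. The other intervals contain at least $n/8$. One of them therefore has $N_0\gtrsim n\gamma=w^{13/10}$ inputs and at most $8\kappa N_0$ reads.

Restrict the inputs below this interval to $-\infty$ and those above it to $+\infty$. The surviving wires are exactly those whose keys lay in the interval. So the size is at most $8\kappa N_0$, and each sorter of level 1 or 2 reads at most $d_0\lesssim w^{3/10}$ distinct wires.

At most $N_0/(2d_0)$ sorters of level 1 have their outputs read more than $16\kappa d_0$ times. Together they read at most $N_0/2$ inputs. Restrict these inputs to $+\infty$. The offending sorters disappear, and $N\ge N_0/2$ inputs remain. ∎

### 4.2 Choosing a key

We now work in the circuit of Lemma 6, with fresh random keys (2) and $\gamma=w^{-1/4}$. The next lemma extends our control to level 3.

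**Lemma 7.** *There are distinct keys and an input $v$ such that, for $I=(X_v,X_v+\gamma]$:*

(a) *the key $X_v$ is read $\lesssim1$ times in the whole circuit;*

(b) *at least $K$ inputs have keys in $I$, where $K+1\gtrsim w^{21/20}$;*

(c) *each sorter of level 1 or 2 reads $\lesssim w^{1/20}$ distinct wires with keys in $I$;*

(d) *each sorter of level 3 that reads $X_v$ reads keys in $I$ from $\lesssim w^{9/10}$ distinct sorters.*

*Proof.* The *suppliers* of a sorter $A$ of level 2 are the sorters whose outputs it reads. An input is *below* $A$ if a supplier of $A$ reads it. Two sorters of level 2, possibly equal, are *adjacent* if some input is below both.

By Lemma 6, $\lesssim w^{6/10}$ inputs are below a given sorter, and each input is below $\lesssim w^{3/10}$ sorters. Thus each sorter is adjacent to $\lesssim w^{9/10}$ sorters.

Let $\rho,\rho'$ be reads of the same sorter of level 3, naming outputs of $A,A'$ respectively. Call the ordered pair $(\rho,\rho')$ *close* if $A,A'$ are not adjacent and
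$$0<\operatorname{key}(\rho')-\operatorname{key}(\rho)\le\gamma .$$

Suppose $A,A'$ are not adjacent. Let $s\lesssim w^{3/10}$ be the number of suppliers of $A'$, and put $Z=s^{-1/2}\sum_S J_S$, summing over these suppliers. This is a standard Gaussian variable, independent of the differences $J_S-Z/\sqrt s$ and of all remaining variables. Condition on those differences and remaining variables.

The key of $\rho$ does not depend on $Z$. Increasing $Z$ by $\delta$ increases every input below $A'$ by at least $\delta/\sqrt s$, and hence increases the key of $\rho'$ by at least that amount. The density of $Z$ is at most 1, so
$$\Pr[(\rho,\rho')\text{ is close}]\le\gamma\sqrt s\lesssim w^{-1/10}.$$

The number of candidate pairs is at most the size times the arity, which is $\lesssim Nw$. By Markov's inequality and Lemma 5, we can fix keys that satisfy Lemma 5 and produce $\lesssim Nw^{9/10}$ close pairs. Then (c) holds for every $v$.

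Since the size is $\lesssim N$, all but $N/4$ inputs satisfy (a). Similarly, all but $N/4$ inputs $v$ have $X_v$ as the first key of only $\lesssim w^{9/10}$ close pairs. These inputs satisfy (d). Indeed, let a sorter of level 3 obtain $X_v$ from $A$ through a read $\rho$. Any sorter that supplies it with a key in $I$ is either adjacent to $A$ or gives a close pair starting with $\rho$.

Finally, partition the range of the keys into $q\lesssim1/\gamma$ intervals of length $\gamma$, and put $K=\lfloor N/(4q)\rfloor$. Exclude the $K$ largest keys of each interval, or all its keys if it has fewer. This excludes at most $N/4$ inputs. Every other input satisfies (b), because $K+1\gtrsim N\gamma\gtrsim w^{21/20}$. Some input survives all three exclusions. ∎

### 4.3 Changing its rank

Fix the keys and the input $v$ of Lemma 7. *Mark* the wires that carry $X_v$ and the sorters that read a marked wire.

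For each sorter $S$ of level at most 3, define a set $D(S)$ of inputs to be held back. At level 1, $D(S)$ consists of the inputs of $S$ with keys in $I$. At levels 2 and 3, it is the union of the sets $D(S')$ over the sorters $S'$ from which $S$ reads a key in $I$.

By (c), these sets have size $\lesssim w^{1/20}$ at level 1 and $\lesssim w^{1/10}$ at level 2. By (d), they have size $\lesssim w$ for marked sorters of level 3. Let $D$ be the union of $D(S)$ over all marked sorters of levels 1–3. Then (a) gives
$$|D|\lesssim w. \tag{3}$$

We identify a set $T$ of inputs with the 0-1 input that is 0 exactly on $T$. Let $P$ be the set of inputs with keys at most $X_v$, and let $Q$ be the set with keys at most $X_v+\gamma$. Note that $D\subseteq Q\setminus P$.

**Lemma 8.** *If $P\subseteq T\subseteq Q\setminus D$, then the wires of levels 0–3 whose values differ on $T$ and $T\setminus\{v\}$ are exactly the marked wires.*

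*Proof.* We first show that if $P\subseteq T\subseteq Q\setminus D(S)$, then every read of $S$ has the same value on $T$ as on $P$. Use induction on the level. By monotonicity, a wire with key at most $X_v$ is 0 on both inputs, and a wire with key greater than $X_v+\gamma$ is 1 on both. A wire with key in $I$ is 1 on $P$. If $S$ reads it, it is either an input in $D(S)$ or an output of a sorter $S'$ with $D(S')\subseteq D(S)$. In both cases it is also 1 on $T$.

We now prove the lemma by a second induction on the level. It is clear at level 0. An unmarked sorter has no changing read, so none of its outputs changes.

Suppose a marked sorter has $a$ reads with keys at most $X_v$, of which $b$ are marked. By the first part, it reads $a$ zeros on $T$. By induction, it reads $a-b$ zeros on $T\setminus\{v\}$. Its changing outputs are therefore those in positions $a-b+1,\dots,a$, which are exactly its marked outputs. ∎

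**Theorem 3.** *There is an absolute constant $\varepsilon>0$ such that, for all sufficiently large $n$, no sorter circuit of depth at most four, arity at most $n^{1/2+\varepsilon}$ and size at most $n^{1+\varepsilon}$ sorts $n$ keys. In particular, for large $w$, oblivious sorting of $w^2$ keys by $w$ threads with $k\le w^{1+\varepsilon}$ requires five rounds.*

*Proof.* First consider a layered circuit as above. Let $P\subseteq T\subseteq Q\setminus D$. The output of rank $|T|$ is 0 on $T$ and 1 on $T\setminus\{v\}$. By Lemma 8, it belongs to a marked sorter of level 4.

As $T$ varies, $|T|$ takes at least $K+1-|D|$ values. By (a) and the arity bound, the marked sorters of level 4 have $\lesssim w$ outputs altogether. Together with (b) and (3), this gives
$$w^{21/20}\lesssim K+1\lesssim w .$$
Hence $w^{1/20}\le(\kappa\log w)^c$ for an absolute constant $c$.

Any circuit in the statement can be made layered by inserting sorters with a single read: at most three per original read and four per output. The result satisfies our assumptions with $\kappa=8\lceil n^\varepsilon\rceil$. For $\varepsilon<\min\{1/4,1/(40c)\}$ and large $n$, this contradicts the last inequality.

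For the final claim, four rounds give arity at most $w^{1+\varepsilon}$ and size at most $4w^{2+\varepsilon}$. For large $w$, both are within the stated bounds with $n=w^2$. ∎

## 5 Conclusion

With $O(w)$ registers per thread and rereading allowed, the $2\log w+1$ sorting rounds of [14] can be reduced to five without bank conflicts. For large $w$, no oblivious algorithm made of such rounds uses four.

The lower bound does not cover data-dependent addresses or threads that compute something other than sorted groups. We also have not determined the optimal depth when rereading is forbidden. In particular, we do not know whether the factor $\log\log n$ in Theorem 2 is necessary.

## Appendix A. Proof for Lemma 2

*Random permutations.* Fix a unit vector $\theta\in\mathbb R^w$ with coordinate sum zero. For a uniformly random permutation $\pi$, put
$$S_t=\sum_{j\le t}\theta_{\pi(j)},\qquad M_\pi(\theta)=\max_{0\le t\le w}S_t .$$
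We claim that $\mathbb E\,e^{M_\pi(\theta)}\le8e$.

Given the first $t$ terms, the next term has mean $-S_t/(w-t)$. Hence $Y_t=wS_t/(w-t)$ is a martingale for $t\le w/2$, as in [13]. Its last value is
$$Y_{w/2}=\sum_{j\le w/2}\bigl(\theta_{\pi(j)}-\theta_{\pi(j+w/2)}\bigr).$$
Condition on the unordered pairs $\{\pi(j),\pi(j+w/2)\}$. The terms then have independent uniform signs, and their squares sum to at most 2. Since $\cosh x\le e^{x^2/2}$, we get $\mathbb E\,e^{Y_{w/2}}\le e$.

Doob's $L^2$ inequality, applied to the submartingale $e^{Y_t/2}$, gives
$$\mathbb E\max_{0\le t\le w/2}e^{S_t}\le\mathbb E\max_{0\le t\le w/2}e^{Y_t}\le4e .$$
Reversing $\pi$ and negating $\theta$ gives the same bound for $t\ge w/2$. This proves the claim.

Take a $1/2$-net of at most $5^w$ points in the unit sphere of the zero-sum hyperplane. By independence, Markov's inequality and a union bound, the probability that some net point has $\sum_iM_{\pi_i}(\theta)>6w$ is at most
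$$5^w(8e)^we^{-6w}<e^{-w}.$$

Suppose no net point does. For any $x_1,\dots,x_w$, the vector $f=(h_j-m/w)_j$ lies in the hyperplane, and every net point satisfies
$$\langle f,\theta\rangle=\sum_i\sum_{t\le x_i}\theta_{\pi_i(t)}\le6w .$$
Some net point has $\langle f,\theta\rangle\ge\|f\|_2/2$. Thus $\|f\|_2\le12w$.

*Explicit permutations.* Identify $t\in\{1,\dots,w\}$ with an element of $\mathbb F_w$ through the binary digits of $t-1$. Let $a_1,\dots,a_{w-1}$ be the nonzero field elements, let $a_w=a_1$, and put $\pi_i(t)=a_it$.

The first $2^s$ elements form an additive subgroup $V_s$. Every proper prefix is a disjoint union of cosets, at most one of each $V_s$ with $0\le s<\log_2w$.

Let $\chi$ be a nontrivial additive character. The sum of $\chi(a_it)$ over a coset of $V_s$ has absolute value $2^s$ if $t\mapsto\chi(a_it)$ is trivial on $V_s$, and is zero otherwise. Exactly $w/2^s-1$ nonzero multipliers have this property, so at most $w/2^s$ indices $i$ do. A full prefix contributes zero. Therefore $|\sum_jh_j\chi(j)|\le w\log_2w$, and Parseval's identity gives
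$$\sum_j(h_j-m/w)^2=\frac1w\sum_{\chi\ne1}\Bigl|\sum_jh_j\chi(j)\Bigr|^2\le w^2\log_2^2w . \qquad ∎$$

## Appendix B. Proof for Lemma 5

The keys are almost surely distinct. Each is a centered Gaussian variable of variance at most $2\kappa+1$, and there are at most $w^2$ of them. With probability $1-o(1)$, all have absolute value at most $\sqrt{2\kappa+1}\,\ln w$. This proves the first property.

For the second, we use the following Chernoff bound. A sum of independent $[0,1]$-valued variables with mean at most $\mu$ exceeds $2\mu+\lambda$ with probability at most $e^{-\lambda}$. Put $\lambda=10\ln w$. Each union bound below ranges over at most $\kappa n\le w^3$ reads.

*Level 1.* Fix a sorter $S$ and an input $v$ that it reads. Condition on $U_v$ and on all variables $J$. Each other input of $S$ falls in $[X_v,X_v+\gamma]$ independently, with probability at most $\gamma$. Except with probability $w^{-10}$, at most $2d\gamma+\lambda$ of them do.

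Take a union bound over $(S,v)$. For an arbitrary interval of length $\gamma$, apply the result to the smallest key of $S$ in it. Each input is read at most $2\kappa$ times, so with probability $1-o(1)$ every sorter of level 1 has at most
$$b=2\kappa(1+2d\gamma+\lambda)\lesssim d\gamma$$
reads, and equally many outputs, in any interval of length $\gamma$. Call a sorter with this property *spread*.

*Level 2.* Fix a sorter $A$ and a wire $u$ that it reads from a sorter $S_0$. Let $\mathcal S$ be the set of other sorters with the color of $S_0$. Condition on all variables except the $J_S$ with $S\in\mathcal S$.

This fixes the key $x$ of $u$. It also fixes the outputs of each $S\in\mathcal S$ up to translation by $J_S$, and so determines whether these sorters are spread. Suppose they all are.

Let $Y_S$ count the distinct outputs of $S$ that are read by $A$ and have keys in $[x,x+\gamma]$. These variables are independent and lie in $[0,b]$. Each such wire falls in the interval with probability at most $\gamma$, so $\sum_S\mathbb E\,Y_S\le d\gamma$. Except with conditional probability $w^{-10}$,
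$$\sum_{S\in\mathcal S}Y_S\le2d\gamma+b\lambda .$$

Take a union bound over $(A,u)$. With probability $1-o(1)$, all sorters of level 1 are spread and all these inequalities hold. Given $A$, an interval of length $\gamma$ and a color, let $u$ be a wire with the smallest key in the interval among those that $A$ reads from that color. Its sorter contributes at most $b$ wires, and the other sorters of that color contribute at most $2d\gamma+b\lambda$. Summing over the $4\kappa^2$ colors gives $\lesssim d\gamma$ wires. ∎
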